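# The Price of Context Shift in Design of Experiments for Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual linear bandit, one exploration policy planned from past contexts attains the same minimax rate as a fully reactive algorithm, provided that past and future contexts share a distribution. We determine what happens when they do not. With $d$ features, $A$ actions and an unknown shift $\tau$ in squared Hellinger distance, we give a planner whose data yield an $\epsilon$-optimal policy after order
$$\frac d{\epsilon^2}\Big(\ln A+\min\{A,d\}\,\tau\ln\frac e\tau\Big)$$
samples, for small $\epsilon$. This is minimax optimal up to the factor $\ln(e/\tau)$ for all $A\le2^d$, and up to a constant when $d$ is large relative to $A$. A bounded density ratio gives almost no protection. With $A=d$, the departure of a vanishing fraction of the population raises the sample complexity of the best non-reactive design from $d\ln d/\epsilon^2$ to $d^{2-o(1)}/\epsilon^2$. Under any fixed bound on the density ratio the complexity is nevertheless $o(d^2)/\epsilon^2$, by a matrix form of the Ruzsa–Szemerédi theorem.

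## 1 Introduction

A school district or a hospital network can often run a fixed randomized experiment but cannot run an algorithm that changes its policy as data arrive. Zanette et al. (2021) showed that for linear rewards this restriction is essentially free. A policy planned from historical contexts, without any rewards, collects data of minimax quality.

Their guarantee assumes that the historical population is the one that takes part in the experiment. In practice sites withdraw and cohorts change, and a fixed policy cannot respond. Zanette et al. close by asking how performance degrades under such a shift. The answer decides how far planning can replace reactivity, because a reactive algorithm does not depend on historical contexts at all.

**Setting and goal.** The planner sees contexts from an offline distribution $\nu$ and commits to an exploration policy. The experiment is run, and the learned policy is evaluated, under an unknown online distribution $\mu$ close to $\nu$. We seek the smallest number of online samples that any planner can guarantee.

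One might expect a coverage condition $\mu\le C\nu$ to cost a factor depending only on $C$. We show that this fails even when $C=1+o(1)$ and $\nu$ is known exactly. An efficient design divides the work of exploration among contexts. A small departure can leave many contexts as the sole source of information about some direction, and the planner cannot tell which direction that will be.

**Contributions.**

- We give one planner that is robust to every shift simultaneously, without knowing its size (Theorem 1).
- We prove lower bounds for all non-reactive procedures (Theorem 2). They show that the factor $\tau\ln(1/\tau)$ can be necessary, and that merely deleting contexts is nearly as harmful as adding arbitrary new ones.
- We show that coverage always saves a growing factor over $d^2$ when $\ln A=o(d)$ (Theorem 3). For $A=d$, the optimal sample complexity under coverage is therefore $o(d^2)/\epsilon^2$ but eventually exceeds $d^{2-c}/\epsilon^2$ for every $c>0$.

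## 2 Related Work

Optimal design for a fixed action set goes back to Kiefer and Wolfowitz (1960). Designs for random contexts were learned by Ruan et al. (2021), Zanette et al. (2021) and Zhang et al. (2021), and extended to nonlinear rewards by Pacchiano et al. (2023). These works take $\mu=\nu$. Exploring each context separately, as in Zhu et al. (2022), needs no distributional knowledge but gives the slower rate $d\min\{A,d\}/\epsilon^2$.

The closest robustness result is that of Brunskill et al. (2026), whose guarantee degrades smoothly with the total variation error in the assumed distribution. Their learner chooses its own contexts, so a shift cannot remove the data it intended to collect. Distributionally robust policy learning (Si et al., 2020) treats shifts that occur after collection. Designs with failing trials or sensors are studied by Imhof et al. (2002) and White et al. (2026). We know of no earlier minimax rates for a shift between planning and collection.

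We borrow several tools. Softmax exploration mixed with a per-context design appears in Ruan et al. (2021), and clipping in Zhang et al. (2021). Our weights are those of robust scatter estimation (Kent and Tyler, 1991), and our leave-one-out step follows Forster and Warmuth (2002). The hard instances use induced matchings (Ruzsa and Szemerédi, 1978), built from Behrend's (1946) spheres in a form close to Alon et al. (2012). They also use the subset system of coded caching (Maddah-Ali and Niesen, 2014).

## 3 Setup

The context space $\mathcal S$ is finite, and no bound depends on its size. Each context has at most $A$ actions, with known features $\phi(s,a)\in\mathbb R^d$, where $d,A\ge2$. The reward is $\phi(s,a)^\top\theta^\star+\eta$, with $\|\phi(s,a)\|_2\le1$ and $\|\theta^\star\|_2\le1$. Given the contexts and actions, the noises are independent, centered and 1-subgaussian. We write
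$$\kappa=\min\{A,d\},\qquad h(\tau)=\tau\ln(e/\tau),\qquad\beta=1+\sqrt{2\ln 2A}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 3.1 Objective and Error Decomposition

A non-reactive procedure fixes a policy $\pi_e$, observes $N$ independent samples with $s_n\sim\mu$ and $a_n\sim\pi_e(\cdot|s_n)$, and outputs a policy $\widehat\pi$. Its risk is
$$\mathrm{Risk}=\mathbb E\,\mathbb E_{s\sim\mu}\Big[\max_a\phi(s,a)^\top\theta^\star-\phi(s,\widehat\pi(s))^\top\theta^\star\Big].$$
We consider four sets of online distributions around $\nu$:

- $\mathrm{Hel}_\tau$: those with $H^2(\mu,\nu):=\frac12\sum_s(\sqrt{\mu(s)}-\sqrt{\nu(s)})^2\le\tau$.
- $\mathrm{TV}_\tau$: those within total variation distance $\tau$.
- $\mathrm{Att}_\tau$ (attrition): the conditionals $\nu(\cdot\,|\,E)$ with $\nu(E)\ge1-\tau$.
- $\mathrm{Cov}_C$ (coverage): those with $\mu\le C\nu$.

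We have $\mathrm{Att}_\tau\subseteq\mathrm{TV}_\tau\subseteq\mathrm{Hel}_\tau$ and $\mathrm{Att}_\tau\subseteq\mathrm{Cov}_{1/(1-\tau)}$. For $\tau\le1$, the balls $\mathrm{KL}(\mu\|\nu)\le\tau$ and $\chi^2(\mu\|\nu)\le\tau$ lie between $\mathrm{Att}_{\tau/2}$ and $\mathrm{Hel}_\tau$. The *price* of a shift model $\mathcal U$ is
$$\Gamma(\mathcal U)=\limsup_{N\to\infty}\frac Nd\Big(\sup_{\phi,\nu}\ \inf_{\text{procedures}}\ \sup_{\mu\in\mathcal U,\ \theta^\star,\ \text{noise}}\mathrm{Risk}\Big)^2,$$
where the procedure knows $\phi$, $\nu$ and $\mathcal U$. Our bounds on $\Gamma$ hold for all large $N$. Multiplying them by $d/\epsilon^2$ therefore bounds the sample complexity for small $\epsilon$.

Our upper bounds use ridge regression. With $\phi_n=\phi(s_n,a_n)$, let
$$V=I+\sum_{n=1}^N\phi_n\phi_n^\top,\qquad\widehat\theta=V^{-1}\sum_{n=1}^N\phi_nr_n,\qquad\widehat\pi(s)\in\arg\max_a\phi(s,a)^\top\widehat\theta.\tag{1}$$
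Call a random vector *standard* if it equals $\xi_0+b$, where $b$ is deterministic with $\|b\|_2\le1$ and $\mathbb Ee^{v^\top\xi_0}\le e^{\|v\|_2^2/2}$ for all $v$. For $\Theta\succeq0$ define the width
$$\omega_s(\Theta)=\sup_{\xi\text{ standard}}\mathbb E\max_a|\phi(s,a)^\top\Theta^{1/2}\xi|.$$
Given the contexts and actions, $V^{1/2}(\widehat\theta-\theta^\star)=V^{-1/2}(\sum_n\phi_n\eta_n-\theta^\star)$ is standard. The greedy action loses at most $2\min\{1,\max_a|\phi(s,a)^\top(\widehat\theta-\theta^\star)|\}$. Hence
$$\mathrm{Risk}\le2\,\mathbb E\,\mathbb E_\mu U,\qquad U(s):=\min\{1,\omega_s(V^{-1})\}.\tag{2}$$

## 4 Algorithms

**Why the optimal design is fragile.** Suppose a common context offers the features $\sqrt\tau\,\mathbf e_1$ and $\sqrt\tau\,\mathbf e_2$, and a context of probability $\tau$ offers $\mathbf e_2$. The design maximizing the determinant of the covariance leaves the second coordinate entirely to the rare context. If that context disappears, the coordinate is never observed. Our planner therefore limits how much it relies on any one context.

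**Spanners.** By Lemma 7, each context has a set $B_s$ of at most $2\kappa$ actions such that
$$\phi(s,a)\phi(s,a)^\top\preceq G_s:=\sum_{b\in B_s}\phi(s,b)\phi(s,b)^\top\quad\text{for all }a.$$

**Balancing.** Put $\lambda=1/N$ and $p=\lceil\log_2A\rceil$. For $Q\succ0$, write $x_a=\phi(s,a)^\top Q\phi(s,a)$ and define
$$\ell_Q(s)=\Big(\sum_ax_a^p\Big)^{1/p},\qquad\sigma_Q(a|s)=\Big(\frac{x_a}{\ell_Q(s)}\Big)^{p-1},\qquad X_Q(s)=\sum_a\sigma_Q(a|s)\phi(s,a)\phi(s,a)^\top.$$
If all features at $s$ vanish, set $\sigma_Q=0$. Direct computation and Hölder's inequality give
$$\max_ax_a\le\ell_Q=\operatorname{tr}(QX_Q),\qquad\nabla_Q\ell_Q=X_Q,\qquad\sum_a\sigma_Q(a|s)\le A^{1/p}\le2.$$

> **Algorithm 1: Balance$(\rho,w,t)$**
>
> 1. Input: a distribution $\rho$, weights $w:\mathcal S\to[0,1]$, and $t\in(0,1]$.
> 2. Define $\Sigma(Q)=\lambda I+\mathbb E_\rho[wX_Q/(1+\ell_Q)]$. Start from $Q=(t/d)I$.
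> 3. While $(d/t)Q^{1/2}\Sigma(Q)Q^{1/2}$ has a unit eigenvector $v$ with eigenvalue outside $[1/2,2]$, replace $Q$ by $Q^{1/2}\exp(xvv^\top)Q^{1/2}$. Use $x=1/(10p)$ if the eigenvalue is too small, and $x=-1/(10p)$ otherwise.
> 4. Return $Q$.

By Lemma 4, the loop stops within $30pd\ln(eN)$ steps. Its output satisfies
$$\frac t{2d}Q^{-1}\preceq\Sigma(Q)\preceq\frac{2t}dQ^{-1},\qquad\text{and hence}\qquad\mathbb E_\rho\frac{w\,\ell_Q}{1+\ell_Q}\le2t.\tag{3}$$

**Planner.** Let $J=\lceil\log_2\kappa\rceil$, $t_j=2^{-j}$ and $q_j=1/(4j(j+1))$. We abbreviate $\ell_{Q_j},\sigma_{Q_j},X_{Q_j}$ to $\ell_j,\sigma_j,X_j$.

> **Algorithm 2: Planner**
>
> 1. Input: $M$ independent contexts from $\nu$, with empirical distribution $\widehat\nu$. Set $w_{J+1}\equiv1$.
> 2. For $j=J,J-1,\dots,1$, set $Q_j=\text{Balance}(\widehat\nu,w_{j+1},t_j)$ and $w_j=w_{j+1}/(1+\ell_j)$.
> 3. Return $\displaystyle\pi_e(a|s)\propto\frac{\mathbb 1\{a\in B_s\}}{2|B_s|}+\sum_{j=1}^Jq_j\sigma_j(a|s)$.

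The expression in step 3 sums to at most one over $a$, so normalization can only increase it.

**Sampler.** The sampler runs $\pi_e$ unchanged on $N$ online contexts and returns the policy in (1).

## 5 Main Results

**Theorem 1 (Robust planning).** There is a universal constant $c_0$ such that the following holds when $M\ge c_0\kappa J^2\big(Jd^2\ln(dpN)+\ln\frac1\delta\big)$. With probability at least $1-\delta$ over the offline contexts, the output of Algorithm 2 satisfies, for every $\mu$ and $\theta^\star$,
$$\mathrm{Risk}\lesssim\sqrt{\frac dN\big(\ln A+\kappa\,h(\tau)\big)}+\frac{d\ln^3(dN)}N,\qquad\tau=H^2(\mu,\nu).$$
In particular, $\Gamma(\mathrm{Hel}_\tau)\lesssim\ln A+\kappa\,h(\tau)$.

The distribution $\mu$ may be chosen after the policy is announced. Shifts with $\tau\le1/\kappa$ cost only a constant factor.

**Theorem 2 (Lower bounds).** Let $A\le2^d$ and $0<\tau\le1/2$. There is a universal constant $c_1$ such that:

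- **(a)** $\Gamma\gtrsim\ln A$, even without shift.
- **(b)** $\Gamma(\mathrm{TV}_\tau)\gtrsim\kappa\tau$.
- **(c)** $\Gamma(\mathrm{Att}_\tau)\gtrsim\kappa\tau\,e^{-c_1\sqrt{\ln\kappa}}$.
- **(d)** If $d\ge5^A$, then $\Gamma(\mathrm{Att}_\tau)\gtrsim A\,h(\tau)$.

The corresponding risk bounds hold for every $N\ge d^3/\tau$ in (a)–(c), and for all large $N$ in (d). They remain valid if $\mu$ is revealed once $\pi_e$ is fixed.

**Theorem 3 (Coverage).** For every $C\ge1$ and $\alpha>0$ there is $K=K(C,\alpha)$ with the following property. For all $d,A,\phi,\nu$, some policy $\pi_e$ satisfies, for all $N$, $\theta^\star$ and $\mu\le C\nu$,
$$\mathrm{Risk}\le\sqrt{\frac dN(\alpha d+K\ln A)}+O\Big(\frac{d^2\ln(dN)}N\Big).$$

Table 1 combines the three theorems.

| Shift | Few actions, $d\ge5^A$ (tight) | $A=d$, lower bound | $A=d$, upper bound |
|---|---|---|---|
| None | $d\ln A$ | $d\ln d$ | $d\ln d$ |
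| Hellinger, total variation | $d\ln A+dA\,h(\tau)$ | $d\ln d+\tau d^2$ | $d\ln d+h(\tau)d^2$ |
| Attrition, KL, $\chi^2$ | $d\ln A+dA\,h(\tau)$ | $d\ln d+\tau d^{2-o(1)}$ | $d\ln d+h(\tau)d^2$ |
| Coverage, fixed $C>1$ | $dA$ | $d^2e^{-O(\sqrt{\ln d})}$ | $o(d^2)$ |
| Arbitrary | $dA$ | $d^2$ | $d^2$ |

*Table 1: Minimax online sample complexity multiplied by $\epsilon^2$, for small $\epsilon$. Constants are universal, except that they depend on $C$ in the coverage row.*

For example, take $A=d$ and attrition $\tau=1/\ln d$. The density ratio $\mu/\nu$ is at most $1+o(1)$, yet exact knowledge of $\nu$ saves only a factor $d^{o(1)}$ over knowing nothing. A learner allowed one policy change can instead feed its first $M$ online contexts to Algorithm 2. It then needs $O(d\ln d/\epsilon^2)$ samples under every $\mu$, for small $\epsilon$.

## 6 Proof Sketch

We state the two main lemmas here. Complete proofs are in the appendix.

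### 6.1 Offline Uncertainty

Define $u_0=w_1$ and $u_j=w_{j+1}-w_j$ for $1\le j\le J$. Then
$$\sum_{j=0}^Ju_j=1,\qquad\text{and for }j\ge1,\quad u_j=w_j\ell_j=\operatorname{tr}(Q_jw_jX_j),\quad u_{j-1}\ell_j\le u_j.\tag{4}$$
Thus $u_j(s)$ measures how much level $j$ relies on context $s$. The total over all levels is at most one, so a context that disappears is charged only once.

**Lemma 1 (Information lost to shift).** Let $\zeta=1/(\kappa J^2)$, and let $M$ be as in Theorem 1. With probability at least $1-\delta$, the following holds for every $\mu$. There are numbers $\tau_0,\dots,\tau_J\ge0$ with sum $2H^2(\mu,\nu)$, and matrices $R_1,\dots,R_J\succeq0$, such that $\mathbb E_\mu u_j\le40t_j+2\tau_j$ for $j\ge0$ and
$$\frac{t_j}{32d}Q_j^{-1}\preceq\lambda I+\mathbb E_\mu[w_jX_j]+R_j,\qquad\operatorname{tr}(Q_jR_j)\le\tau_j+\zeta\qquad\text{for }j\ge1.$$

### 6.2 Online Uncertainty

The missing information $R_j$ can erase some directions completely, so the online and offline covariances need not be comparable. The trace bound says that few directions are affected. The next lemma charges the spanner's cost $\kappa$ only for those directions.

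**Lemma 2 (Cost of missing information).** Suppose $\pi_e(b|s)\ge1/(4\kappa)$ for all $b\in B_s$. Fix $D\succeq0$, and let $Y(s)=\max_a\phi(s,a)^\top(V+D)^{-1}\phi(s,a)$. There is a random function $Z\ge0$ with
$$U\le\beta\sqrt Y+\sqrt{2Z},\qquad\mathbb E\,\mathbb E_\mu Z\le\frac{24\kappa}N\,\mathbb E\operatorname{tr}\big(D(V+D)^{-1}\big).$$
Moreover, every fixed $u:\mathcal S\to[0,1]$ satisfies
$$\mathbb E\,\mathbb E_\mu[uU]\le\sqrt{48\kappa d\,\mathbb E_\mu u/N}.\tag{5}$$

### 6.3 Conclusion and Tradeoffs

Level $j$ serves a share of the population of mass about $t_j$ and loses about $d\tau_j/t_j$ directions. The shift therefore costs $\sqrt{\kappa d\tau_j/N}$ at that level. Summing over the $\log_2(1/\tau)$ levels with $t_j\ge\tau$ gives Theorem 1.

For the attrition lower bounds, we arrange that almost any action of a context can become the only source of some coordinate. Induced matchings pack many such scenarios into few coordinates. Theorem 3 shows that the packing cannot be perfect, even with arbitrary features. Its proof applies the regularity lemma to the array of density ratios, indexed by contexts and possible shifts.

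## 7 Conclusion

Planning replaces reactivity at no cost in rate for shifts up to $1/\min\{A,d\}$. For larger shifts the added cost grows nearly linearly, and coverage does little to reduce it.

Several gaps remain. When $d<5^A$, our bounds for total variation differ by a factor of up to $\ln(e/\tau)$. We have not found the exact subpolynomial saving under coverage, and Lemma 6 shows that any upper bound for it also bounds the density of Ruzsa–Szemerédi graphs. Theorem 3 is an existence result with a tower-type constant, and we have not optimized the offline sample size in Theorem 1.

## A Proof of Theorem 1

Fix offline contexts for which Lemma 1 holds, and fix $\mu$. Put
$$D_j=Nq_jR_j,\qquad m_j=\frac{Nq_jt_j}{32d}.$$
Call $j\in\{1,\dots,J\}$ *active* if $t_j\ge\tau$ and $m_j\ge8\ln(d^2N)$. Both sequences decrease, so the active levels are $1,\dots,L$ for some $L\ge0$.

**One active level.** Fix $j\le L$ and set
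$$c_n=\frac{q_jw_j(s_n)\sigma_j(a_n|s_n)}{\pi_e(a_n|s_n)}\le w_j(s_n)\le1.$$
Then $\mathbb E[c_n\phi_n\phi_n^\top]=q_j\mathbb E_\mu[w_jX_j]$ and $c_n\phi_n^\top Q_j\phi_n\le u_j(s_n)\le1$. Also,
$$V+D_j\succeq\sum_nc_n\phi_n\phi_n^\top+Nq_j(\lambda I+R_j).$$
By Lemma 1, the right side has expectation at least $m_jQ_j^{-1}$. Conjugate by $Q_j^{1/2}$ and apply Lemma 8. Outside an event of probability $1/(dN)$, we get $V+D_j\succeq\frac{m_j}2Q_j^{-1}$. In that case, the quantities in Lemma 2 with $D=D_j$ satisfy
$$Y\le\frac{2\ell_j}{m_j},\qquad\operatorname{tr}\big(D_j(V+D_j)^{-1}\big)\le\frac{64d(\tau_j+\zeta)}{t_j}.$$
On the exceptional event we use $U\le1$ and bound the trace by $d$.

Since $t_j\ge\tau$, Lemma 1 gives $\mathbb E_\mu u_{j-1}\lesssim t_j$ and $\mathbb E_\mu u_j\lesssim t_j$. By (4) and Cauchy–Schwarz,
$$\mathbb E_\mu\big[u_{j-1}\sqrt{\ell_j}\big]\le\sqrt{\mathbb E_\mu u_{j-1}\,\mathbb E_\mu u_j}\lesssim t_j.$$
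Lemma 2 and another application of Cauchy–Schwarz now yield
$$\mathbb E\,\mathbb E_\mu[u_{j-1}U]\lesssim\frac1{dN}+\frac{\beta t_j}{\sqrt{m_j}}+\sqrt{\frac{\kappa t_j}N\Big(\frac{d(\tau_j+\zeta)}{t_j}+\frac1N\Big)}\lesssim\frac1{dN}+\sqrt{\frac dN}\Big(\beta j2^{-j/2}+\sqrt{\kappa\tau_j}+\frac1J\Big).$$

**Summing.** We have $\sum_{j=1}^L\sqrt{\tau_j}\le\sqrt{2\tau L}\lesssim\sqrt{h(\tau)}$, because $2^{-L}\ge\tau$. The active levels therefore contribute $O\big(\sqrt{d(\ln A+\kappa h(\tau))/N}\big)$.

**The remaining share.** Let $\bar u=u_L+\dots+u_J$. Then $\mathbb E_\mu\bar u\lesssim t_L+\tau$.

If $L=J$ or $t_{L+1}<\tau$, this is $O(1/\kappa+\tau)$. Then (5) gives $\mathbb E\,\mathbb E_\mu[\bar uU]\lesssim\sqrt{d(1+\kappa\tau)/N}$.

Otherwise $\tau\le t_{L+1}$ and $m_{L+1}<8\ln(d^2N)$. Then $U\le1$ gives $\mathbb E\,\mathbb E_\mu[\bar uU]\lesssim t_{L+1}\lesssim dJ^2\ln(dN)/N$.

The shares sum to one, so (2) proves the risk bound. For the bound on $\Gamma$, a procedure that knows $\nu$ can fix any offline sample for which Lemma 1 holds. ∎

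## B Linear Regression

**Lemma 3 (Widths).** All matrices below are positive semidefinite.

1. If $\Theta\preceq\Theta_1+\Theta_2$, then $\omega_s(\Theta)\le\omega_s(\Theta_1)+\omega_s(\Theta_2)$. In particular, $\omega_s$ is monotone.
2. $\omega_s(\Theta)\le\beta\max_a\sqrt{\phi(s,a)^\top\Theta\phi(s,a)}$.
3. If $\phi(s,a)\phi(s,a)^\top\preceq F_1+F_2$ for all $a$, then $\omega_s(\Theta)\le\beta\sqrt{\lambda_{\max}(F_1\Theta)}+\sqrt{2\operatorname{tr}(F_2\Theta)}$.

*Proof.* If $WW^\top\preceq F_1+F_2$, then $W=F_1^{1/2}K_1+F_2^{1/2}K_2$, where $K_i=F_i^{1/2}(F_1+F_2)^+W$ has operator norm at most one. Apply this to $W=\Theta^{1/2}$ and $F_i=\Theta_i$. Part 1 follows because contractions preserve standard vectors. Part 2 is the subgaussian maximal inequality plus the contribution of $b$.

For part 3, factor $\phi(s,a)=F_1^{1/2}k_{1,a}+F_2^{1/2}k_{2,a}$ in the same way. The first summands are handled as in part 2. The second contribute at most $\mathbb E\|F_2^{1/2}\Theta^{1/2}\xi\|_2$, and $\mathbb E\xi\xi^\top\preceq2I$. ∎

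*Proof of Lemma 2.* Let $W=V^{-1}-(V+D)^{-1}\succeq0$. Lemma 3 gives $\omega_s(V^{-1})\le\beta\sqrt{Y(s)}+\sqrt{2\operatorname{tr}(G_sW)}$. Since $U\le1$, the pointwise claim holds with
$$Z(s)=\mathbb 1\{Y(s)\le1\}\min\{1,\operatorname{tr}(G_sW)\}.$$
For a vector $\phi$, put $y=\phi^\top(V+D)^{-1}\phi$, $z=\phi^\top W\phi$ and
$$g(\phi)=\frac{y+z}{1+y+z}-\frac y{1+y}=\frac z{(1+y)(1+y+z)}\ge0.$$
When $y\le1$ we have $g(\phi)\ge\min\{1,z\}/6$. Thus $Z(s)\le6\sum_{b\in B_s}g(\phi(s,b))$. For an additional independent sample $\phi_{N+1}$, it follows that $\mathbb E\,\mathbb E_\mu Z\le24\kappa\,\mathbb Eg(\phi_{N+1})$.

Let $V_+$ and $W_+$ be the matrices formed from all $N+1$ samples. The Sherman–Morrison formula gives $g(\phi_{N+1})=\phi_{N+1}^\top W_+\phi_{N+1}$. By exchangeability,
$$(N+1)\,\mathbb Eg(\phi_{N+1})\le\mathbb E\operatorname{tr}(V_+W_+)=\mathbb E\operatorname{tr}\big(D(V_++D)^{-1}\big)\le\mathbb E\operatorname{tr}\big(D(V+D)^{-1}\big).$$
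For (5), take $D=\gamma I$, so that $Y\le1/\gamma$ and the trace is at most $d$. Apply Cauchy–Schwarz and let $\gamma\to\infty$. ∎

## C Bounding the Uncertainty

We use the following consequence of the definitions. If $e^{-\gamma}Q\preceq Q'\preceq e^\gamma Q$, then replacing $Q$ by $Q'$ changes $\ell_Q$ by a factor of at most $e^\gamma$, and $\sigma_Q$ by a factor of at most $e^{2(p-1)\gamma}$.

**Lemma 4 (Termination).** Algorithm 1 stops within $30pd\ln(eN)$ steps.

*Proof.* Consider the potential
$$F(Q)=\mathbb E_\rho[w\ln(1+\ell_Q)]+\lambda\operatorname{tr}Q-\frac td\ln\det Q.$$
Along the path $Q_x=Q^{1/2}\exp(xvv^\top)Q^{1/2}$,
$$\frac{\partial F(Q_x)}{\partial x}=e^xv^\top Q^{1/2}\Sigma(Q_x)Q^{1/2}v-\frac td.$$
For $|x|\le1/(10p)$, the first term is within a factor $e^{2p|x|}<5/4$ of its value at zero. The derivative is thus below $-t/(3d)$ throughout a positive step, and above $t/(3d)$ throughout a negative one. Every step lowers $F$ by at least $t/(30pd)$.

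Initially $F\le2t/d+\lambda t-t\ln(t/d)$. Minimizing the last two terms of $F$ shows that always $F\ge t-t\ln(t/(d\lambda))$. The difference is at most $t\ln(eN)$. ∎

*Proof of Lemma 1.* **From $\widehat\nu$ to $\nu$.** Since $\lambda I\preceq\Sigma(Q)\preceq3I$, (3) places $(t_j/d)Q_j^{-1}$ in $\{S:\frac\lambda2I\preceq S\preceq6I\}$. Let $\gamma=1/(2J+4p)$. Take a net inside this set with operator-norm radius $\gamma\lambda/2$ and size at most $(1+24N/\gamma)^{d^2}$.

Every possible output $(Q_1,\dots,Q_J)$ is then within a factor $e^\gamma$ of a tuple $(Q_1',\dots,Q_J')$ obtained from the net. Mark the functions defined by that tuple with primes. Since $e^{(J+2p)\gamma}<2$, the functions $u_j'$ and $w_j'X_j'$ are everywhere within a factor 2 of $u_j$ and $w_jX_j$.

Fix a net tuple and a level $j\ge1$. The matrix $T(s)=Q_j'^{1/2}w_j'(s)X_j'(s)Q_j'^{1/2}$ is positive semidefinite with trace $u_j'(s)\le1$. For any fixed $f:\mathcal S\to[0,1]$, the Chernoff bounds give
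$$\Pr(\mathbb E_{\widehat\nu}f>2\mathbb E_\nu f+\zeta)\le e^{-M\zeta},\qquad\Pr(\mathbb E_\nu f>2\mathbb E_{\widehat\nu}f+\zeta)\le e^{-M\zeta/2}.$$
Apply the second to $u_j'$. Apply the first to $\operatorname{tr}(PT)$, with $P$ ranging over an operator-norm $\zeta$-net inside $\{0\preceq P\preceq I\}$ of size at most $(1+2/\zeta)^{d^2}$. The assumed value of $M$ permits a union bound over all tuples, levels and $P$. So with probability at least $1-\delta$,
$$\mathbb E_\nu u_j'\le2\mathbb E_{\widehat\nu}u_j'+\zeta,\qquad\operatorname{tr}\big(\mathbb E_{\widehat\nu}T-2\mathbb E_\nu T\big)_+\le4\zeta.$$
Here we used $\operatorname{tr}(W_+)=\max_{0\preceq P\preceq I}\operatorname{tr}(PW)$ for the positive part of a symmetric matrix $W$.

Set $R_j^0=2Q_j'^{-1/2}(\mathbb E_{\widehat\nu}T-2\mathbb E_\nu T)_+Q_j'^{-1/2}$. By (3), $\mathbb E_{\widehat\nu}u_j\le2t_j$. Returning to the unprimed functions gives
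$$\mathbb E_\nu u_j\le16t_j+2\zeta,\qquad\mathbb E_{\widehat\nu}[w_jX_j]\preceq8\,\mathbb E_\nu[w_jX_j]+R_j^0,\qquad\operatorname{tr}(Q_jR_j^0)\le16\zeta.$$

**From $\nu$ to $\mu$.** Let $\Delta=(\sqrt\mu-\sqrt\nu)^2$. Pointwise, $\mu\le2\nu+2\Delta$ and $\nu\le2\mu+2\Delta$. Define
$$\tau_j=\sum_s\Delta(s)u_j(s),\qquad R_j=\frac{R_j^0}{16}+\sum_s\Delta(s)w_j(s)X_j(s).$$
The sum of the $\tau_j$ and the trace bound follow from (4). The bound on $\mathbb E_\mu u_j$ follows from $\zeta\le2t_j$, and is trivial for $j=0$. Finally, by (3),
$$\frac{t_j}{2d}Q_j^{-1}\preceq\lambda I+\mathbb E_{\widehat\nu}[w_jX_j]\preceq16\big(\lambda I+\mathbb E_\mu[w_jX_j]+R_j\big).\qquad∎$$

## D Proof of Theorem 2

Use standard Gaussian noise. Let $\bar\pi$ be the exploration policy averaged over the planner's randomness. It does not depend on $\mu$ or $\theta^\star$. A *null action* has zero feature vector, and a *null context* has only a null action. We repeatedly use Jensen's inequality in the form
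$$\sum_{i=1}^nx_i^{-1/2}\ge n^{3/2}\Big(\sum_{i=1}^nx_i\Big)^{-1/2}.\tag{6}$$

Fix $P\subseteq[d]$. A context $s$ is a *box* if the restrictions of its features to $P$ form exactly a set $\prod_{z\in P}\{0,c_z(s)\}$ with $c_z(s)\ge0$. For other contexts put $c_z(s)=0$.

**Lemma 5 (Assouad's method).** Suppose positive numbers $I_z$, $z\in P$, satisfy $I_z\ge\mathbb E_{\mu,\bar\pi}[\phi_z^2]$ and $N\ge\sum_z1/I_z$. Then for some $\theta^\star$ in the unit ball,
$$\mathrm{Risk}\ge\frac1{8\sqrt N}\sum_{z\in P}\frac{\mathbb E_\mu c_z}{\sqrt{I_z}}.$$

*Proof.* Let $\theta_z^\star=\pm1/(2\sqrt{NI_z})$ with independent uniform signs for $z\in P$, and zero elsewhere. At a box, an action amounts to a guess of each relevant sign, and a wrong guess costs $c_z(s)|\theta_z^\star|$. The laws of the policy and data before and after flipping sign $z$ have KL divergence at most $2N(\theta_z^\star)^2I_z=1/2$. By Pinsker's inequality, each guess is wrong with probability at least $1/4$. Other contexts contribute nonnegative loss. ∎

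### D.1 No shift

Let $r=\lfloor\log_2A\rfloor$ and $b=\lfloor d/r\rfloor$. Take $b$ equally likely contexts, each offering $\{0,r^{-1/2}\}^r$ on its own block of coordinates. Lemma 5 applies with $\mathbb E_\mu c_z=1/(b\sqrt r)$ and $I_z=1/(br)$. It gives risk at least $r\sqrt b/(8\sqrt N)$, proving (a).

### D.2 New contexts

Let $n=\lfloor d/2\rfloor$ and $k=\min\{A-1,n\}$. Each $k$-subset $s$ of $[d]$ is a context, with a null action and the actions $\mathbf e_z$ for $z\in s$. Let $\nu$ be concentrated on a null context. Given $P$ of size $n$, form $\mu$ by moving mass $\tau$ uniformly onto the sets with $|s\cap P|=1$. These are boxes, and $\mathbb E_\mu c_z=\tau/n$.

If $P$ is uniformly random, then given such an $s$, the element of $s\cap P$ is uniform in $s$. So some $P$ has $\sum_{z\in P}\mathbb E_{\mu,\bar\pi}\phi_z^2\le\tau/k$. Take $I_z=\mathbb E_{\mu,\bar\pi}\phi_z^2+\tau/(kn)$. Lemma 5 and (6) give risk at least $\sqrt{\tau nk/(128N)}$, proving (b).

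### D.3 Attrition and induced matchings

A matching is *induced* if no other edge of the graph joins two of its vertices.

**Lemma 6.** Suppose a bipartite graph has $n$ vertices on each side and at least $fn^2$ edges, colored with $d_0\ge n$ colors so that each color class is an induced matching. If $A>n$ and $d\ge d_0$, then $\Gamma(\mathrm{Att}_\tau)\gtrsim\tau f^3n^2/d_0$. The corresponding risk bound holds for all $N\ge d^3/\tau$.

*Proof.* Take $b=\lfloor d/d_0\rfloor$ copies of the graph with disjoint colors, and identify colors with coordinates. Each left vertex $x$ of each copy is a context of $\nu$-mass $\tau/(bn)$. It has a null action and, for each neighbor $y$, an action whose feature is the basis vector of the color of $xy$. A null context carries the remaining mass.

For a right vertex $y$, form $\mu\in\mathrm{Att}_\tau$ by keeping the null context and the neighbors of $y$ in every copy. Let $P$ consist of the colors at $y$. The color of $xy$ is offered only by action $y$ at context $x$. Indeed, another edge $x'y'$ of that color at a surviving context would make $x'y$ an edge, contradicting inducedness.

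Every surviving context is therefore a box. For the color $z$ of $xy$, take $I_z=\mu(x)(\bar\pi(y|x)+1/n)$. Then $\sum_z1/I_z\le b^2n^3/\tau\le d^3/\tau$. Since $\mu(x)\ge\tau/(bn)$, Lemma 5 gives
$$\mathrm{Risk}\ge\frac18\sqrt{\frac\tau{bnN}}\sum_{\text{copies}}\ \sum_{x\sim y}\big(\bar\pi(y|x)+1/n\big)^{-1/2}.$$
Within one copy, the numbers $\bar\pi(y|x)+1/n$ sum to at most $2n$ over all edges. By (6), the average of the right side over $y$ is at least $n\sqrt{\tau bf^3/(128N)}$. Finally, $b\ge d/(2d_0)$. ∎

To prove (c), we may assume that $\kappa$ is large, since otherwise (a) suffices. Put $r=\lceil\sqrt{\ln\kappa}\rceil$ and $m=\lfloor\kappa^{1/r}/2\rfloor$. Let both sides be $[m]^r$, so $n=m^r<\kappa$. Squared distances take at most $rm^2$ values. Some value $\varrho$ therefore occurs for at least a fraction $f=1/(rm^2)$ of the pairs. Join $x$ to $y$ when $\|x-y\|_2^2=\varrho$, and color the edge $x+y$. This uses at most $d_0=(2m)^r\le\kappa$ colors.

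Two distinct edges $xy$ and $x'y'$ of one color are diameters of the same sphere, with $x\ne x'$ and $y\ne y'$. Thales' theorem gives $\|x'-y\|_2^2=\varrho-\|x-x'\|_2^2<\varrho$, and likewise for $x,y'$. So the color classes are induced matchings. Since
$$f^3n^2/d_0\ge r^{-3}\kappa^{-6/r}\cdot\kappa8^{-r}=\kappa e^{-O(\sqrt{\ln\kappa})},$$
Lemma 6 proves (c).

Taking $d=d_0=n$ and $A=n+1$ in Lemma 6 and comparing with Theorem 3 forces $f=o(1)$. Theorem 3 thus contains the induced matching theorem of Ruzsa and Szemerédi.

### D.4 Attrition at many scales

Let $k=A-1$. If $k<8$ or $\tau<1/k$, then $A\,h(\tau)\lesssim\ln A$ and (a) suffices. By monotonicity in $\tau$, we may thus assume $1/k\le\tau\le1/8$. Set
$$L=\Big\lfloor\log_2\frac1{4\tau}\Big\rfloor,\qquad r_j=2^{j-1}\lceil\tau k\rceil,\qquad\nu_j=\frac{\tau k}{2Lr_j}\qquad(1\le j\le L).$$
Then $L\asymp\ln(e/\tau)$, $r_L\le k/4$, $\sum_jr_j\le k/2$ and $\sum_j\nu_j\le1$.

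**Coordinates.** These are the tuples $z=(z_1,\dots,z_L)$ of subsets of $[k]$ with $|z_j|=r_j$. Their number is
$$d_0=\prod_j\binom k{r_j}\le\exp\Big(k\sum_{l\ge2}h(2^{-l})\Big)\le5^k.$$
We use $\lfloor d/d_0\rfloor$ disjoint copies of the coordinates and of the following contexts.

**Contexts.** A context of layer $j$ is a tuple $s$ of the same form, except that $|s_j|=r_j-1$. It has a null action and an action for each $a\in[k]\setminus s_j$. That action has feature $\gamma_j\mathbf e_z$, where $z$ is obtained by inserting $a$ into $s_j$.

Each copy has $d_0r_j/(k-r_j+1)$ contexts in layer $j$, so the whole layer has $n_j\ge dr_j/(2k)$ contexts. Spread mass $\nu_j$ uniformly over them, and put the leftover mass on a null context. The scales are $\gamma_L=1$ and $\gamma_{j-1}^2=\gamma_j^2\nu_j/(kn_j)$.

**Attrition.** For $i\in[k]$, delete each layer-$j$ context with $i\in s_1\cup\dots\cup s_j$. The deleted mass is at most $\sum_j2\nu_jr_j/k=\tau$.

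Let $P$ consist of the coordinates containing $i$ in exactly one component. Call a context *clean* if none of its components contains $i$. A clean context survives and is a box, because only its action $i$ reaches $P$. This matches clean contexts bijectively with $P$.

Suppose $z\in P$ is matched with a clean context $s$ of layer $j$. Every other context of layer $j$ or higher that offers $z$ has $i$ in its $j$th component, and was deleted. Lower layers, if any, contribute at most $\gamma_{j-1}^2\le\gamma_j^2\mu(s)/k$ to $\mathbb E\phi_z^2$. We may therefore take $I_z=\gamma_j^2\mu(s)(\bar\pi(i|s)+1/k)$. For large $N$, Lemma 5 gives
$$\mathrm{Risk}\ge\frac1{8\sqrt N}\sum_j\sqrt{\frac{\nu_j}{n_j}}\sum_{s\text{ clean in layer }j}\big(\bar\pi(i|s)+1/k\big)^{-1/2}.$$
Each context is clean for at least $k/2$ values of $i$. By (6), its average contribution to the inner sum is at least $\sqrt k/4$. Since $\nu_jn_j\ge\tau d/(4L)$, some $i$ yields
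$$\mathrm{Risk}\ge\frac{\sqrt k}{32\sqrt N}\sum_j\sqrt{\nu_jn_j}\ge\frac1{64}\sqrt{\frac{dk\tau L}N}.$$
This proves (d). ∎

## E Proof of Theorem 3

Restrict $\mathcal S$ to the support of $\nu$. Call $(m,\Theta)$ *admissible* if $m\le C\nu$ is a nonnegative measure of mass at most one, $\Theta\succ0$, and $\sum_sm(s)G_s\preceq4d\,\Theta^{-1}$. For such a pair, Lemma 3 and Cauchy–Schwarz give
$$\sum_{s\in E}m(s)\,\omega_s(W)\le\sqrt{8d\,m(E)\operatorname{tr}(\Theta^{-1}W)}\qquad(E\subseteq\mathcal S,\ W\succeq0).\tag{7}$$
Let $\mathcal K_s$ be the convex hull of the matrices $\phi(s,a)\phi(s,a)^\top$.

**Proposition 1 (Matrix removal).** For $C\ge1$ and $\alpha\in(0,1)$ there is $K=K(C,\alpha)$ such that, for every $\phi$ and $\nu$, some choice of $X_s\in\mathcal K_s$ satisfies
$$\sum_sm(s)\,\omega_s(\Theta)\le9\alpha d+K\beta\sqrt d+\alpha\sum_sm(s)\operatorname{tr}(X_s\Theta)\tag{8}$$
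for all admissible pairs.

### E.1 Clipping a family of matrices

Let $(\mathcal K_x)$ be a finite family of compact convex sets of positive semidefinite matrices, with a distribution on the index $x$. Fix $t\in(0,1)$ and $\zeta>0$. The function
$$S\mapsto\mathbb E_x\max_{X\in\mathcal K_x}\ln\det(S+X)-(1-t)\ln\det S+\zeta\operatorname{tr}S^{-1}$$
is at least $t\ln\det S+\zeta\operatorname{tr}S^{-1}$, so it has a minimizer $S\succ0$. Each inner maximizer $X_x$ is unique by strict concavity, and Danskin's theorem makes the function differentiable.

Define the parallel sum $\widetilde X_x=S-S(S+X_x)^{-1}S$. It is positive semidefinite and is dominated by both $S$ and $X_x$. When $X_x\succ0$, it equals $(S^{-1}+X_x^{-1})^{-1}$. Multiplying the stationarity condition by $S$ on both sides gives
$$tS=\zeta I+\mathbb E_x\widetilde X_x.\tag{9}$$
In particular, the numbers $l_x=\operatorname{tr}(S^{-1}\widetilde X_x)=\operatorname{tr}((S+X_x)^{-1}X_x)$ satisfy $\mathbb E_xl_x\le td$.

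### E.2 Proof of Proposition 1

Each instance of (8) is an affine constraint on the compact convex set $\prod_s\mathcal K_s$. By compactness and the minimax theorem, it suffices to satisfy (8) on average over any given distribution $\Pi$ on finitely many admissible pairs $(m_i,\Theta_i)$.

**Partition.** Put $t=\alpha^2/C$ and $\varepsilon=t^3/4$. Apply Lemma 9 to $f(s,i)=m_i(s)/(C\nu(s))$. It partitions the contexts and the indices into at most $L=L(\varepsilon)$ cells each. Call a pair of cells $(\mathcal X,\mathcal Y)$ *good* if it is regular and $f$ has mean at least $t$ on it. On average over $i$, the $m_i$-mass in the other pairs is at most $C(\varepsilon+t)\le2\alpha^2$.

**Choice of design.** Choose $\zeta>0$ with $\zeta(1+\max_i\operatorname{tr}\Theta_i)+\zeta^2d\le1$. In each context cell $\mathcal X$, apply Section E.1 to the sets $\mathcal K_s$ under $\nu(\cdot|\mathcal X)$. This gives $S_{\mathcal X}$, $X_s$, $\widetilde X_s$ and $l_s$. These $X_s$ are our choice. Their optimality gives $\phi^\top(S_{\mathcal X}+X_s)^{-1}\phi\le l_s$ for every feature $\phi$ at $s$, so
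$$\phi(s,a)\phi(s,a)^\top\preceq l_sS_{\mathcal X}+l_sX_s.\tag{10}$$
In each index cell $\mathcal Y$, apply Section E.1 to the singletons $\{\Theta_i\}$ under $\Pi(\cdot|\mathcal Y)$. This gives matrices $T_{\mathcal Y}$ and $\widetilde\Theta_i=(\Theta_i^{-1}+T_{\mathcal Y}^{-1})^{-1}$.

Let $\mathcal I=\mathbb E_i\sum_sm_i(s)\operatorname{tr}(X_s\Theta_i)$. By (7), the left side of (8) never exceeds $3d$. We may therefore assume $\mathcal I\le3d/\alpha$.

**Counting in a good pair.** Write $S=S_{\mathcal X}$ and $T=T_{\mathcal Y}$. Let $\Lambda=(S^{1/2}TS^{1/2})^{1/2}$ and $R=\Lambda^{1/2}S^{-1/2}$. Then $RSR^\top=R^{-\top}TR^{-1}=\Lambda$, and
$$\operatorname{tr}(\widetilde X_s\widetilde\Theta_i)=\big\langle R\widetilde X_sR^\top,\ R^{-\top}\widetilde\Theta_iR^{-1}\big\rangle_F.$$
Both matrices in this inner product lie between $0$ and $\Lambda$. Their squared Frobenius norms are thus at most $\operatorname{tr}\Lambda^2=\operatorname{tr}(ST)$. With expectations conditioned on the two cells, regularity, Lemma 10 and (9) give
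$$\mathbb E\big[f(s,i)\operatorname{tr}(\widetilde X_s\widetilde\Theta_i)\big]\ge t\operatorname{tr}\big(\mathbb E\widetilde X_s\,\mathbb E\widetilde\Theta_i\big)-2\varepsilon\operatorname{tr}(ST)\ge\frac{t^3}2\operatorname{tr}(ST)-1.$$
Since $\operatorname{tr}(\widetilde X_s\widetilde\Theta_i)\le\operatorname{tr}(X_s\Theta_i)$, summing over good pairs yields
$$\sum_{\text{good}}\nu(\mathcal X)\Pi(\mathcal Y)\operatorname{tr}(S_{\mathcal X}T_{\mathcal Y})\le\frac2{t^3}\Big(1+\frac{\mathcal I}C\Big)\le K_1d,\qquad K_1=\frac8{\alpha t^3}.\tag{11}$$

**Removal.** Let $\gamma=t/K_1$. For $i\in\mathcal Y$ define
$$\bar S_{\mathcal Y}=\sum_{\mathcal X:\,(\mathcal X,\mathcal Y)\text{ good}}\nu(\mathcal X)S_{\mathcal X},\qquad\Theta_i^\circ=\big(\Theta_i^{-1}+T_{\mathcal Y}^{-1}+\gamma\bar S_{\mathcal Y}\big)^{-1}.$$
Then
$$\operatorname{tr}\big(\Theta_i^{-1}(\Theta_i-\Theta_i^\circ)\big)=\operatorname{tr}\big((T_{\mathcal Y}^{-1}+\gamma\bar S_{\mathcal Y})\Theta_i^\circ\big)\le\operatorname{tr}(T_{\mathcal Y}^{-1}\widetilde\Theta_i)+\gamma\operatorname{tr}(\bar S_{\mathcal Y}T_{\mathcal Y}).$$
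By (9) and (11), the average of this over $i$ is at most $2td\le2\alpha^2d$.

Now use $\omega_s(\Theta_i)\le\omega_s(\Theta_i-\Theta_i^\circ)+\omega_s(\Theta_i^\circ)$. By (7), the first term contributes at most $4\alpha d$ on average. Again by (7), the second contributes at most $4\alpha d$ over the pairs that are not good. On a good pair, (10) and Lemma 3 give
$$\omega_s(\Theta_i^\circ)\le\beta\sqrt{\frac{l_s}{\gamma\,\nu(\mathcal X)}}+\sqrt{2l_s\operatorname{tr}(X_s\Theta_i)}.$$
We have $\sum_{s\in\mathcal X}m_i(s)l_s\le Ctd\,\nu(\mathcal X)$. By Cauchy–Schwarz, the good pairs therefore contribute at most
$$\beta\sqrt{CLK_1d}+\alpha\sqrt{2d\,\mathcal I}\le\beta\sqrt{CLK_1d}+\alpha d+\alpha\mathcal I.$$
Adding the three contributions proves the averaged form of (8), with $K=\sqrt{CLK_1}$. ∎

### E.3 From the design to the risk

Let $\pi_e$ mix, with equal weights, the uniform distribution on $B_s$ and a policy with the second moments $X_s$ from Proposition 1. Its second moments satisfy $X_s^e\succeq G_s/(4d)+X_s/2$.

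Fix $\mu\le C\nu$ and set $t=128d^2\ln(dN)/N$. The claim is trivial if $t>1$. Otherwise, for the analysis only, let $Q=\text{Balance}(\mu,1,t)$ and define
$$u=\frac1{1+\ell_Q},\qquad m=u\mu,\qquad\Sigma=\lambda I+\sum_sm(s)X_s^e.$$
By (3), $\mu-m$ has mass at most $2t$. Since $X_Q\preceq2G_s\preceq8dX_s^e$, (3) also gives $\Sigma^{-1}\preceq(16d^2/t)Q$. Thus $u(s)\phi(s,a)^\top\Sigma^{-1}\phi(s,a)\le16d^2/t$.

The matrix $I+\sum_nu(s_n)\phi_n\phi_n^\top\preceq V$ has mean $N\Sigma$. After rescaling, Lemma 8 shows that $V\succeq N\Sigma/2$ with probability at least $1-1/N$.

The pair $(m,\Sigma^{-1})$ is admissible, and $\sum_sm(s)\operatorname{tr}(X_s\Sigma^{-1})\le2d$. By (2) and (8),
$$\frac{\mathrm{Risk}}2\le\frac1N+2t+\sqrt{\frac2N}\big(11\alpha d+K\beta\sqrt d\big).$$
Renaming $\alpha$ and $K$ proves Theorem 3. ∎

## F Helper Lemmas

**Lemma 7 (Spanners; cf. Bhaskara et al., 2023).** The sets $B_s$ of Section 4 exist.

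*Proof.* If there are at most $2d$ actions, take them all. Otherwise work in the span of the features, and choose $2d$ actions maximizing $\det G_s$. Suppose another feature has $\phi^\top G_s^{-1}\phi>1$. Adding it more than doubles the determinant. The $2d+1$ resulting leverage scores sum to at most $d$, so some action can then be removed at the cost of a factor of at most 2. This contradicts maximality. ∎

**Lemma 8 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** Let $W$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, plus a deterministic positive semidefinite matrix. If $\mathbb EW\succeq mI$, then $W\succeq\frac m2I$ with probability at least $1-de^{-m/8}$.

The deterministic term is covered by splitting it into pieces of norm at most one.

**Lemma 9 (Szemerédi regularity; see Tao, 2006).** For each $\varepsilon>0$ there is $L$ with the following property. Let $f$ be a $[0,1]$-valued function on a product of two finite probability spaces. Each space has a partition into at most $L$ cells such that the irregular pairs of cells have total measure at most $\varepsilon$. Here a pair is *regular* if, conditioned on it,
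$$\big|\mathbb E[(f(s,i)-\mathbb Ef)\,a(s)b(i)]\big|\le\varepsilon\quad\text{for all functions with }|a|,|b|\le1.$$

*Proof.* If the irregular pairs have measure above $\varepsilon$, refine the partitions by their witnesses $a,b$, which may be taken $\pm1$-valued. The mean square of the conditional expectation of $f$ rises by at least $\varepsilon^3$. This can happen at most $\varepsilon^{-3}$ times. ∎

**Lemma 10 (Grothendieck's inequality; see Alon and Naor, 2006).** Suppose $|\sum_{s,i}c_{si}a_sb_i|\le\varepsilon$ for all $a_s,b_i\in[-1,1]$. Then $|\sum_{s,i}c_{si}\langle x_s,y_i\rangle|\le2\varepsilon$ for all vectors $x_s,y_i$ of norm at most one in a real Hilbert space.
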